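\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diam}{diam}
\setlist[enumerate]{label={\rm(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Rigidity of the Douglas--Rachford Operator for Two Sets}
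\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We ask which pairs of sets in a Euclidean space have the same Douglas--Rachford operator. We prove that any two compact convex sets with a common interior point are determined by their operator, order included. When only the relative interiors meet, we list all compact convex pairs with the same operator. They differ by a translation orthogonal to the affine hull and by the transfer of orthogonal factors from one set to the other. We also give the complete local list for two (possibly nonconvex) $C^2$ manifolds that cross transversally at an isolated point.
\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H09, 52A20; Secondary 49M27, 65K10, 90C25, 90C31.}

\section{Introduction}

In all that follows,
\begin{equation}
\boxed{\ \text{$X$ is a real inner product space of finite dimension.}\ }
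\end{equation}
A nonempty closed set $A\subseteq X$ has a \emph{projector} $P_A$, which sends a point to its nearest points in $A$, and a \emph{reflector} $R_A:=2P_A-\Id$. An ordered pair $(A,B)$ of such sets has the \emph{Douglas--Rachford (DR) operator}
\begin{equation}
T_{A,B}:=\tfrac12(\Id+R_BR_A),
\end{equation}
whose iteration is a standard way to find a point of $A\cap B$ \cite{DR56,LM79}.

Extending a theorem of Hesse and Luke \cite{HL13}, Phan \cite{Phan} proved local $R$-linear convergence of this iteration for two superregular sets that form a strongly regular system. He deduced $R$-linear convergence from every starting point for two convex sets with
\begin{equation}\label{e:cq}
\ri A\cap\ri B\neq\varnothing .
\end{equation}
The link between the two results is his \emph{affine reduction} \cite[Theorem~3.3]{Phan}: the iteration runs inside $L:=\aff(A\cup B)$ and leaves the component orthogonal to $L$ unchanged. As a side effect, the operator cannot locate $L$ among its parallel copies:
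\begin{equation}\label{e:shift}
\forall z\in(L-L)^\perp:\quad T_{A+z,B+z}=T_{A,B}.
\end{equation}
Two feasibility problems with disjoint solution sets can therefore generate exactly the same DR sequences. This paper asks \emph{what else the DR operator forgets about the two sets}.

Some other coincidences are known. The operator of two crossing lines in the plane depends only on their common point and their oriented angle (see \cite{BBNPW14}). Eckstein's self-duality \cite{Eck89} (see also \cite{BBHM12}) gives $T_{A,B}=T_{A^\circ,-B^\circ}$ for closed convex cones and their polars. Bauschke and Moursi \cite{BM16}, whose study of the order of the two sets is the closest earlier work, showed that $T_{A,B}=R_AT_{B,A}R_A$ when $A$ is an affine subspace. In the other direction, the descriptions of the fixed points \cite{BCL04} and of the range of $\Id-T_{A,B}$ \cite{BHM16} recover $A\cap B$ and $A-B$ under suitable assumptions. These two sets do not determine the pair, as two concentric balls taken in either order show. We know of no published theorem that recovers $A$ and $B$ themselves.

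We prove the following.
\begin{enumerate}[label=(R\arabic*)]
\item\label{r1} If $A$ and $B$ are compact and convex with a common interior point, then no other ordered pair of closed convex sets has the same DR operator (see Theorem~\ref{t:body}).
\item\label{r2} If $A$ and $B$ are compact and convex and satisfy \eqref{e:cq}, then the compact convex pairs with the same operator are exactly those obtained by \eqref{e:shift} and by reflecting orthogonal factors of either set and handing them to the other, in directions in which the other set is a point (see Theorem~\ref{t:cvx}).
\item\label{r3} If $A$ and $B$ are $C^2$ manifolds that form a strongly regular system at an isolated common point, then the operator near that point determines them locally among $C^2$ manifolds. The only exceptions occur on orthogonal factors in which one of them is flat, and we list them (see Theorem~\ref{t:man}).
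\end{enumerate}

We add a few comments.
\begin{enumerate}
\item \ref{r1} and \ref{r2} hold for every pair in the stated class. They need no smoothness, strict convexity or polyhedrality.
\item By \ref{r1}, the reflectors of two convex bodies with a common interior point commute only if the bodies are equal. More generally, \ref{r2} decides when $T_{A,B}=T_{B,A}$ for compact convex sets satisfying \eqref{e:cq} (see Corollary~\ref{c:order}).
\item Alternating projections have no such property, since $P_BP_A=P_A$ whenever $A\subseteq B$. Nor does DR for all pairs of convex functions: for $\frac\alpha2\|\cdot\|^2$ and $\frac\beta2\|\cdot\|^2$, the operator depends only on the number $\frac{1-\alpha}{1+\alpha}\cdot\frac{1-\beta}{1+\beta}$.
\item In \ref{r1} one can drop neither compactness nor the convexity of the competing pair. In \ref{r3} one cannot drop the assumption that the point is isolated (see Section~\ref{s:rem}).
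\end{enumerate}

Section~\ref{s:pre} collects the tools. Section~\ref{s:val} attaches a value function to the pair and shows that the operator determines it up to a function that is homogeneous of degree two. Section~\ref{s:main} identifies this function and proves \ref{r1}--\ref{r3}. Section~\ref{s:rem} gives consequences and examples.

\medskip
\noindent{\bf Notation:} For a convex set $C$, $N_C$ is the normal cone, $\sigma_C(n):=\sup_{c\in C}\scal nc$ is the support function, and $F_C(n):=\menge{c\in C}{\scal nc=\sigma_C(n)}$. The one-sided directional derivative of $f$ at $g$ along $\eta$ is $df(g;\eta)$. The symbol $\oplus$ always denotes an orthogonal sum. Homogeneous means positively homogeneous. A prime marks an object attached to a second pair $(A',B')$, never a derivative.

\section{Preliminary results}\label{s:pre}

\subsection{Operations that preserve the DR operator}

\begin{lemma}\label{l:moves}
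Let all sets below be nonempty and closed.
\begin{enumerate}
\item\label{m:prod} If $X=X_1\oplus X_2$ and $A_i,B_i\subseteq X_i$, then for $x_i\in X_i$,
\[
T_{A_1+A_2,\,B_1+B_2}(x_1+x_2)=T_{A_1,B_1}x_1+T_{A_2,B_2}x_2 .
\]
\item\label{m:shift} If $A$ and $B$ lie in a subspace $L$ and $z\in L^\perp$, then $T_{A+z,B+z}=T_{A,B}$.
\item\label{m:swap} If $A$ is an affine subspace, then $T_{A,B}=T_{R_A(B),A}$. If $B$ is an affine subspace, then $T_{A,B}=T_{B,R_B(A)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{m:prod}: The projectors act componentwise.
\ref{m:shift}: Use \ref{m:prod} and $T_{\{z\},\{z\}}=\Id$.
\ref{m:swap}: The reflector $R$ of an affine subspace is an isometry with $R^2=\Id$, so $R_{R(C)}=RR_CR$ for every closed $C$.
\end{proof}

Item \ref{m:shift} is a form of the affine reduction of \cite{Phan}, and \ref{m:swap} restates the identity from \cite{BM16} quoted above.

\subsection{Convex sets and manifolds}

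\begin{fact}[{see \cite[Sections~6 and~23]{Roc70}}]\label{f:cvx}
Let $A$ and $B$ be nonempty, closed and convex.
\begin{enumerate}
\item $\ri(A-B)=\ri A-\ri B$, and $\ri(MA)=M(\ri A)$ for every linear map $M$.
\item\label{f:sum} Under \eqref{e:cq}, $\ri(A\cap B)=\ri A\cap\ri B$ and $N_{A\cap B}=N_A+N_B$.
\item\label{f:diff} $N_{A-B}(a-b)=N_A(a)\cap(-N_B(b))$ for $a\in A$ and $b\in B$.
\item\label{f:face} If $A$ is compact, then $d\sigma_A(n;\cdot)=\sigma_{F_A(n)}$.
\end{enumerate}
\end{fact}

\begin{fact}[{\cite[Lemma~4.12]{Phan}}]\label{f:fix}
If $A$ and $B$ are closed and convex and satisfy \eqref{e:cq}, then $\aff(A\cup B)\cap\Fix T_{A,B}=A\cap B$.
\end{fact}

\begin{fact}[see \cite{LM08}]\label{f:proj}
If a closed set $M$ is a $C^2$ manifold around $0\in M$, then $P_M$ is single-valued and $C^1$ near $0$. Its Jacobian at $0$ is the projector onto the tangent space.
\end{fact}

\begin{lemma}\label{l:prod}
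Let $X=\bigoplus_iX_i$ and let $M$ be a $C^2$ manifold around $0$. Suppose that every tangent space of $M$ near $0$ is the sum of its intersections with the $X_i$. Then near $0$ we have $M=\sum_iM_i$, with $C^2$ manifolds $M_i\subseteq X_i$ through $0$. If the intersection with $X_i$ does not depend on the point, then $M_i$ can be taken to be that subspace.
\end{lemma}
\begin{proof}
Let $U$ be the tangent space at $0$, and write $M$ locally as the graph of $f\colon U\to U^\perp$. The map $P_{X_i}$ leaves invariant $U$, $U^\perp$ and the graph of $\nabla f(y)$, so it commutes with $\nabla f(y)$. Hence $P_{X_i}f(y)$ depends only on $P_{X_i}y$. In the last case $P_{X_i}\nabla f=0$.
\end{proof}

\section{The value function}\label{s:val}

Let $A$ and $B$ be nonempty, closed and convex, and put
\[
D:=A-B,\qquad G:=\Id-T_{A,B}=P_A-P_BR_A .
\]
For $g\in D$ consider the problem
\begin{equation}\label{e:psi}
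\psi(g):=\sup\menge{\scal ga}{a\in A\cap(B+g)},
\end{equation}
in which $g$ is both the objective and the shift. Let $Z(g)$ be its set of maximizers. Let $V(g)$ be the set of all $v$ such that, for some $a\in A\cap(B+g)$,
\begin{equation}\label{e:kkt}
g-v\in N_A(a)\quad\text{and}\quad v\in N_B(a-g).
\end{equation}
The next lemma specializes to normal cones the perturbed problem of \cite{BHM14,BHM16} and the primal--dual product structure of \cite{BBHM12}. We give the short proof.

\begin{lemma}\label{l:fibre}
Let $g\in D$. A pair $(a,v)$ satisfies \eqref{e:kkt} if and only if it lies in $Z(g)\times V(g)$, and
\begin{equation}\label{e:fibre}
G^{-1}(g)=g+Z(g)-V(g).
\end{equation}
If $A$ and $B$ have no common nonzero recession direction, then $\ri D\subseteq\ran G\subseteq D$.
\end{lemma}
\begin{proof}
Let $(a,v)$ satisfy \eqref{e:kkt} and let $\hat a\in A\cap(B+g)$. Then $\scal{g-v}{\hat a-a}\le0$ and $\scal v{\hat a-a}\le0$. Adding shows that $a\in Z(g)$. If $\hat a\in Z(g)$, both inequalities are equalities, so $(\hat a,v)$ also satisfies \eqref{e:kkt}. This proves the first claim.

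The equation $Gx=g$ says that $a:=P_Ax$ satisfies $a-g=P_B(2a-x)$. This is \eqref{e:kkt} with $v=g+a-x$, and \eqref{e:fibre} follows.

Clearly $\ran G\subseteq D$. Under the last assumption $A\cap(B+g)$ is compact, so there is $a\in Z(g)$, and $g\in N_{A\cap(B+g)}(a)$. If $g\in\ri D$, Fact~\ref{f:cvx}\ref{f:sum} supplies $v$.
\end{proof}

The following formula is of the classical Danskin--Gol'shtein type (see \cite{BS00}).

\begin{lemma}\label{l:der}
Let $A$ and $B$ be compact. On $\inte D$, the sets $Z(g)$ and $V(g)$ are nonempty, compact and convex, $\psi$ is locally Lipschitz, and
\begin{equation}\label{e:der}
\forall\eta\in X:\quad d\psi(g;\eta)=\sigma_{Z(g)}(\eta)-\sigma_{V(g)}(-\eta).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{l:fibre}, both sets are nonempty, closed and convex, and $g\mapsto Z(g)\times V(g)$ has a closed graph. Let $g_i\in\inte D$ and $(a_i,v_i)\in Z(g_i)\times V(g_i)$ for $i=1,2$. Adding $\scal{g_1-v_1}{a_2-a_1}\le0$ and $\scal{v_1}{(a_2-g_2)-(a_1-g_1)}\le0$ gives
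\begin{equation}\label{e:two}
\scal{g_1}{a_2-a_1}\le\scal{v_1}{g_2-g_1}.
\end{equation}
If the closed ball of radius $\delta$ about $g_1$ lies in $\inte D$, this yields $\delta\|v_1\|\le\|g_1\|\diam A$. So $V$ is locally bounded. Since $\psi(g_i)=\scal{g_i}{a_i}$, inequality \eqref{e:two} and its mirror image give
\[
\scal{a_1+v_2}{g_2-g_1}\le\psi(g_2)-\psi(g_1)\le\scal{a_2+v_1}{g_2-g_1}.
\]
Thus $\psi$ is locally Lipschitz. Now take $g_1=g$ and $g_2=g+t\eta$ with $t\downarrow0$. Choose $a_1$ to maximize $\scal\cdot\eta$ on $Z(g)$ and $v_1$ to minimize it on $V(g)$. All cluster points of $(a_2,v_2)$ lie in $Z(g)\times V(g)$. Hence the difference quotients of $\psi$ have lower limit at least, and upper limit at most, $\scal{a_1+v_1}\eta$.
\end{proof}

We now compare two pairs. Consider the assumption
\begin{equation}\label{e:stand}
\boxed{\ \begin{gathered}
A,B,A',B'\ \text{are nonempty, compact and convex},\\
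T_{A,B}=T_{A',B'},\quad\text{and}\quad 0\in\inte(A-B).
\end{gathered}\ }
\end{equation}
By Lemma~\ref{l:fibre}, both $A-B$ and $A'-B'$ are the closure of $\ran G$, so $D'=D$. Put
\[
q:=\psi'-\psi\ \text{ on }\inte D,\qquad h:=\sigma_{A'}-\sigma_A\ \text{ on }X.
\]

\begin{proposition}\label{p:q}
Assume \eqref{e:stand}. Then $q$ extends to a continuous, directionally differentiable function on $X$ that is homogeneous of degree two. Moreover:
\begin{enumerate}
\item\label{q:in} For $g\in\inte D$ and $\eta\in X$,
\[
\tfrac12\,dq(g;\eta)=\sigma_{Z'(g)}(\eta)-\sigma_{Z(g)}(\eta)=\sigma_{V(g)}(-\eta)-\sigma_{V'(g)}(-\eta).
\]
\item\label{q:bd} For $g\in D$ and $n\in N_D(g)$, we have $dq(g;\pm n)=\pm2h(n)$.
\item\label{q:flow} If $n\ne0$ and $g$ is the point of least norm in $F_D(n)$, then
\[
d\sigma_D(n;-g)=-\|g\|^2\quad\text{and}\quad dh(n;-g)=-q(g).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
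\ref{q:in}: By \eqref{e:fibre}, $Z(g)-V(g)=Z'(g)-V'(g)$. So the two differences of support functions are equal, and by \eqref{e:der} their sum is $dq(g;\eta)$.

Taking $\eta=g$ gives $dq(g;g)=2q(g)$. The continuous function $t\mapsto q(tg)/t^2$ thus has right derivative zero on $(0,1]$, and so is constant. As $0\in\inte D$ and $q(0)=0$, the function $q$ extends by homogeneity, and $dq(tg;\cdot)=t\,dq(g;\cdot)$ for $t>0$.

\ref{q:bd}: Let $0<t<1$ and $a\in Z(tg)$. We have $a-tg\in B$ and $\scal ng=\sigma_D(n)=\sigma_A(n)+\sigma_B(-n)$. Therefore
\begin{equation}\label{e:top}
\sigma_A(n)-(1-t)\sigma_D(n)\le\scal na\le\sigma_A(n).
\end{equation}
So $\sigma_{Z(tg)}(\pm n)\to\pm\sigma_A(n)$ as $t\uparrow1$, and likewise for the second pair. Apply \ref{q:in} at $tg$ and let $t\uparrow1$.

\ref{q:flow}: The point $g$ minimizes $\scal g\cdot$ on $F_D(n)$, so the first formula follows from Fact~\ref{f:cvx}\ref{f:face}. Let $a$ be any cluster point of points $a_t\in Z(tg)$ as $t\uparrow1$. Then $a-g\in B$, and $a\in F_A(n)$ by \eqref{e:top}. For $\hat a\in F_A(n)$ the point $\hat a-(a-g)$ lies in $F_D(n)$, so $\scal g{\hat a-a}\ge0$. Hence $\scal ga=-d\sigma_A(n;-g)$. It follows that $\psi(tg)\to-d\sigma_A(n;-g)$ as $t\uparrow1$. Subtract this from the same statement for $(A',B')$.
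\end{proof}

\section{Main results}\label{s:main}

We first study the largest value of $q$ on the unit sphere. We then treat convex sets, and finally manifolds.

\subsection{An extremal ray}

In this subsection we assume \eqref{e:stand} and $X\ne\{0\}$, and we put
\[
\lambda:=\max_{\|e\|=1}q(e).
\]
Since $q\le\lambda\|\cdot\|^2$,
\begin{equation}\label{e:touch}
q(g)=\lambda\|g\|^2\quad\Longrightarrow\quad dq(g;\cdot)\le2\lambda\scal g\cdot .
\end{equation}
The first lemma finds a maximizing ray that leaves $D$ in a normal direction.

\begin{lemma}\label{l:ray}
There is a unit vector $e$ such that, with $\rho:=\sigma_D(e)>0$,
\[
q(e)=\lambda,\qquad h(e)=\lambda\rho,\qquad\rho e\in D .
\]
In particular, $e\in N_D(\rho e)$.
\end{lemma}
\begin{proof}
Let $\mu:=\max_{\|n\|=1}h(n)/\sigma_D(n)$. Take a boundary point $g$ of $D$ with $q(g)=\lambda\|g\|^2$, and a unit vector $n\in N_D(g)$. Proposition~\ref{p:q}\ref{q:bd} and \eqref{e:touch}, used with both signs, give $h(n)=\lambda\sigma_D(n)$. Hence $\lambda\le\mu$.

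For $s>\mu$ let
\[
M_s:=\min_{\|n\|=1}\big(s\,\sigma_D(n)-h(n)\big)>0 .
\]
Let $n_s$ be a minimizer, and let $g_s$ be the point of least norm in $F_D(n_s)$. The function $s\sigma_D-h-M_s\|\cdot\|$ is nonnegative on $X$ and vanishes at $n_s$. So its derivative at $n_s$ along $-g_s$ is nonnegative. By Proposition~\ref{p:q}\ref{q:flow}, this is the second inequality in
\begin{equation}\label{e:pen}
(s-\mu)\|g_s\|^2\le s\|g_s\|^2-q(g_s)\le M_s\,\sigma_D(n_s).
\end{equation}
The first holds because $\lambda\le\mu$.

As $s\downarrow\mu$ we have $M_s\to0$. Along a suitable sequence, $n_s\to e$ and $g_s\to\bar g\in D$. With $\rho:=\sigma_D(e)$ we get $h(e)=\mu\rho$ and $\scal{\bar g}e=\rho$. Testing the minimum with $n=e$ gives $M_s\le(s-\mu)\rho$, so \eqref{e:pen} yields $\|g_s\|^2\le\rho\,\sigma_D(n_s)$. In the limit $\|\bar g\|\le\rho$, which forces $\bar g=\rho e$. Finally, the second inequality in \eqref{e:pen} gives $q(\bar g)\ge\mu\|\bar g\|^2$. Thus $q(e)=\mu=\lambda$.
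\end{proof}

The next lemma is the heart of the proof. It says that $q$ cannot have a small positive maximum.

\begin{lemma}\label{l:gap}
If $\lambda>0$, then $\lambda\ge1$.
\end{lemma}
\begin{proof}
Take $e$ and $\rho$ from Lemma~\ref{l:ray}, and let $0<t<\rho$. By \eqref{e:touch} and Proposition~\ref{p:q}\ref{q:in}, a comparison of support functions gives
\[
Z'(te)\subseteq Z(te)+\lambda te\quad\text{and}\quad V(te)+\lambda te\subseteq V'(te).
\]
So we can choose $a_t\in Z(te)$ and $v_t\in V(te)$ such that
\[
a'_t:=a_t+\lambda te\in Z'(te)\quad\text{and}\quad v'_t:=v_t+\lambda te\in V'(te).
\]
Put $b_t:=a_t-te$ and $u_t:=te-v_t$, and define $b'_t$ and $u'_t$ in the same way. Thus $u'_t=u_t-\lambda te$. By \eqref{e:kkt}, the numbers
\[
\alpha:=\scal{u_t}{a_t-a_s},\qquad\beta:=\scal{v_t}{b_t-b_s}
\]
and their analogues $\alpha'$, $\beta'$ are nonnegative for all $s,t\in(0,\rho)$. Let
\[
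m(t):=\scal e{a_t}=\max\menge{\scal ea}{a\in A\cap(B+te)},\qquad\gamma_t:=\scal{v_t}e/t .
\]
The function $m$ is concave. Expanding the definitions gives
\begin{subequations}
\begin{align}
\alpha+\beta=\alpha'+\beta'&=t\big[m(t)-m(s)+\gamma_t(s-t)\big],\label{e:g1}\\
\alpha'-\alpha&=\lambda t\big[m(s)-m(t)-(1-\lambda-\gamma_t)(s-t)\big].\label{e:g2}
\end{align}
\end{subequations}

Let $m$ be differentiable at $t$. The right side of \eqref{e:g1} is nonnegative for all $s$, so the derivative is $\gamma_t$. Hence $\alpha$ and $\alpha'$ are $o(|s-t|)$ as $s\to t$. Since $\lambda\ne0$, \eqref{e:g2} gives $\gamma_t=1-\lambda-\gamma_t$. The concave function $m$ is therefore affine, with slope $(1-\lambda)/2$. Returning to \eqref{e:g1}, we obtain
\begin{equation}\label{e:zero}
\forall s,t\in(0,\rho):\quad\alpha=\beta=\alpha'=\beta'=0 .
\end{equation}

Now fix $t$, and let $s\uparrow\rho$ along a sequence for which $a_s$ converges to some $\bar a$. Then $b_s$, $a'_s$, $b'_s$ converge to points $\bar b$, $\bar a'$, $\bar b'$ with $\bar a-\bar b=\bar a'-\bar b'=\rho e$. By Fact~\ref{f:cvx}\ref{f:diff},
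\begin{equation}\label{e:ND}
e\in N_D(\rho e)=N_A(\bar a)\cap(-N_B(\bar b))=N_{A'}(\bar a')\cap(-N_{B'}(\bar b')).
\end{equation}
By \eqref{e:zero}, $\scal{u'_t}{\bar a'-a'_t}=\scal{v'_t}{\bar b'-b'_t}=0$. Hence $u'_t\in N_{A'}(\bar a')$ and $v'_t\in N_{B'}(\bar b')$. The convex cone $N_{B'}(\bar b')$ also contains $-e$, so it contains $v'_t-te=-u'_t$. Now \eqref{e:ND} shows that $u'_t\in N_A(\bar a)$. Since $\scal{u_t}{\bar a-a_t}=0$ by \eqref{e:zero}, we conclude that
\[
0\le\scal{u'_t}{\bar a-a_t}=-\lambda t\scal e{\bar a-a_t}=\tfrac12\lambda(\lambda-1)\,t(\rho-t).
\]
Hence $\lambda\ge1$.
\end{proof}

\subsection{The DR operator of two convex sets}

\begin{lemma}\label{l:split}
Assume \eqref{e:stand}, and suppose that $0$ is a relative interior point of each of the four sets. Let $Y:=\lspan(A\cup B')$.
\begin{enumerate}
\item\label{s:a} Each $C\in\{A,B,A',B'\}$ satisfies $C=P_YC+P_{Y^\perp}C$.
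\item\label{s:b} If each of $A\cup B'$ and $A'\cup B$ spans $X$, then $A'=A$ and $B'=B$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $X\ne\{0\}$. Put
\[
\kappa(n):=\sigma_D(n)-h(n)=\sigma_A(n)+\sigma_{B'}(-n).
\]
Since $0\in\ri A\cap\ri B'$, we have $\kappa\ge0$, and $\kappa(n)=0$ exactly when $n\in Y^\perp$.

\ref{s:a}: Let $p:=\|\cdot\|^2-q$. For $g\in\inte D$ we have $Z(g)\subseteq A$ and $Z'(g)-g\subseteq B'$. So Proposition~\ref{p:q}\ref{q:in} gives
\begin{equation}\label{e:dp}
\tfrac12\,dp(g;\eta)=\sigma_{Z(g)}(\eta)-\sigma_{Z'(g)-g}(\eta)\le\kappa(\eta).
\end{equation}
The middle term vanishes for $\eta\in Y^\perp$. By homogeneity, $dp(g;\eta)=0$ for all $g\in X$ and $\eta\in Y^\perp$. Thus $p=p\circ P_Y$.

Let $\widehat D:=P_YD+P_{Y^\perp}D\supseteq D$, and suppose that $\widehat D\ne D$. Then some boundary point $g$ of $D$ lies in $\inte\widehat D$. Take $n\in N_D(g)\setminus\{0\}$, and $r>1$ with $rg\in\inte\widehat D$. As $P_Y(\inte\widehat D)=\ri(P_YD)=P_Y(\inte D)$, there is $\hat g\in\inte D$ with $P_Y\hat g=rP_Yg$. By \eqref{e:dp} and Proposition~\ref{p:q}\ref{q:bd},
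\[
2\kappa(n)\ge dp(\hat g;n)=r\,dp(g;n)=2r\kappa(n).
\]
So $\kappa(n)=0$ and $n\in Y^\perp$. But then $\sigma_{\widehat D}(n)=\sigma_D(n)=\scal ng$, which is impossible for $g\in\inte\widehat D$.

Hence $D=\widehat D$, that is, $\sigma_D=\sigma_D\circ P_Y+\sigma_D\circ P_{Y^\perp}$. We have $\sigma_D=\sigma_A+\sigma_{-B}=\sigma_{A'}+\sigma_{-B'}$, and each summand is subadditive. So each summand satisfies the same identity, which is the claim.

\ref{s:b}: Suppose that $\lambda>0$. Lemmas~\ref{l:ray} and~\ref{l:gap} give a unit vector $e$ with $\kappa(e)=(1-\lambda)\rho\le0$, contradicting $Y=X$. So $q\le0$. Exchanging the two pairs gives $q\ge0$. Every $n$ is normal to $D$ at some point, so Proposition~\ref{p:q}\ref{q:bd} yields $h=0$. Thus $\sigma_{A'}=\sigma_A$ and $\sigma_{-B'}=\sigma_D-\sigma_A=\sigma_{-B}$.
\end{proof}

In the next theorem we put the origin in $\ri A\cap\ri B$, which loses no generality under \eqref{e:cq}.

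\begin{theorem}[two compact convex sets]\label{t:cvx}
Let $A,B,A',B'$ be nonempty, compact and convex, with $0\in\ri A\cap\ri B$. Then $T_{A',B'}=T_{A,B}$ if and only if there are a decomposition $X=X_0\oplus X_1\oplus X_2\oplus X_3$, compact convex sets $A_0,B_0\subseteq X_0$, $C_1\subseteq X_1$, $C_2\subseteq X_2$, and a vector $z\in X_3$ such that
\begin{equation}\label{e:list}
\begin{aligned}
A&=A_0+C_2,&\qquad B&=B_0+C_1,\\
A'&=A_0-C_1+z,& B'&=B_0-C_2+z.
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
Sufficiency follows from Lemma~\ref{l:moves}, because item \ref{m:swap} gives $T_{\{0\},C}=T_{-C,\{0\}}$.

For necessity, let $L:=\lspan(A\cup B)=\lspan D$ and $X_3:=L^\perp$. By Lemma~\ref{l:fibre}, $A'-B'=D$. Since $0\in\ri D$, there is $c\in\ri A'\cap\ri B'$, and both $A'-c$ and $B'-c$ lie in $L$. Let $z:=P_{L^\perp}c$. By Lemma~\ref{l:moves}\ref{m:shift} we may replace $(A',B')$ by $(A'-z,B'-z)$ and work in $L$, where \eqref{e:stand} holds. Fact~\ref{f:fix} then gives $A'\cap B'=A\cap B$. By Fact~\ref{f:cvx}\ref{f:sum}, $0\in\ri A'\cap\ri B'$.

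Let $Y:=\lspan(A\cup B')$ and $X_1:=L\cap Y^\perp$. By Lemma~\ref{l:split}\ref{s:a}, all four sets split along $Y\oplus X_1$. The $X_1$-components of $A$ and $B'$ are $\{0\}$. If $C_1$ denotes that of $B$, then that of $A'$ is $P_{X_1}D=-C_1$.

By Lemma~\ref{l:moves}\ref{m:prod}, the four $Y$-components satisfy the hypotheses of Lemma~\ref{l:split} in $Y$. Apply \ref{s:a} there with the two pairs exchanged. The sets split along $Y=X_0\oplus X_2$, where $X_0:=\lspan(P_YA'\cup P_YB)$. The $X_2$-components of $A,B,A',B'$ are $C_2,\{0\},\{0\},-C_2$ for some set $C_2$.

The $X_0$-components $A_0,B_0,A'_0,B'_0$ again satisfy the hypotheses of Lemma~\ref{l:split}. The set $A'_0\cup B_0$ spans $X_0$ by definition. So does $A_0\cup B'_0$, being the projection of a spanning subset of $Y$. Lemma~\ref{l:split}\ref{s:b} gives $A'_0=A_0$ and $B'_0=B_0$.
\end{proof}

\begin{theorem}[two convex bodies]\label{t:body}
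Let $A$ and $B$ be compact and convex with $\inte(A\cap B)\ne\varnothing$. If $A'$ and $B'$ are nonempty, closed and convex and $T_{A',B'}=T_{A,B}$, then $A'=A$ and $B'=B$.
\end{theorem}
\begin{proof}
Call the common operator $T$, and assume $0\in\inte(A\cap B)$. By Fact~\ref{f:fix}, $\Fix T=A\cap B$. Also $P_{A'}(\Fix T)\subseteq A'\cap B'\subseteq\Fix T$. So $A'\cap B'$ is nonempty and bounded, and $A'$ and $B'$ have no common nonzero recession direction. Lemma~\ref{l:fibre} gives $\ri(A'-B')\subseteq\ran G\subseteq A-B$. Hence $A'$ and $B'$ are compact, and Theorem~\ref{t:cvx} applies. As $A$ and $B$ both have interior points, \eqref{e:list} forces $X_1=X_2=X_3=\{0\}$.
\end{proof}

\subsection{The DR operator of two manifolds}

We now drop convexity. Two manifolds form a strongly regular system at a common point when their normal spaces there meet only in $0$. If the point is also isolated in the intersection, their tangent spaces are complementary. Near a common point, the DR operator depends only on the parts of the sets near that point. Accordingly, all equalities of sets in this subsection are meant near the origin.

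\begin{theorem}[two manifolds]\label{t:man}
Let $A,B,A',B'$ be closed sets that contain $0$ and are $C^2$ manifolds around $0$. Suppose that the tangent spaces of $A$ and $B$ at $0$ are complementary. Then $T_{A',B'}=T_{A,B}$ near $0$ if and only if there is a decomposition $X=X_0\oplus X_1\oplus X_2\oplus X_3$ along which the four sets are sums of $C^2$ manifolds $A_i,B_i,A'_i,B'_i\subseteq X_i$ through $0$, and
\begin{enumerate}
\item\label{n0} $(A'_0,B'_0)=(A_0,B_0)$;
\item\label{n1} $A_1$ is a subspace and $(A'_1,B'_1)=(R_{A_1}(B_1),A_1)$;
\item\label{n2} $B_2$ is a subspace and $(A'_2,B'_2)=(B_2,R_{B_2}(A_2))$;
\item\label{n3} $A_3,B_3,A'_3,B'_3$ are subspaces with $R_{B'_3}R_{A'_3}=R_{B_3}R_{A_3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Sufficiency follows from Lemma~\ref{l:moves}. We prove necessity in three steps.

\emph{Step 1: the two pairs differ by a linear map.}
Write $U_a$ and $W_b$ for the tangent spaces of $A$ at $a$ and of $B$ at $b$. By Fact~\ref{f:proj}, $G=\Id-T_{A,B}$ is $C^1$ near $0$, with $\nabla G(0)=\frac12(\Id-R_{W_0}R_{U_0})$. A vector $x$ lies in the kernel exactly when $P_{U_0}x=P_{W_0}x$. So the kernel is $(U_0\cap W_0)+(U_0^\perp\cap W_0^\perp)=\{0\}$. The same formula shows that the tangent spaces of $A'$ and $B'$ at $0$ are complementary too.

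Let $x(g)$ be the local inverse of $G$, defined on a small ball about $0$, and put
\[
a(g):=P_Ax(g),\qquad b(g):=a(g)-g=P_BR_Ax(g),\qquad v(g):=g+a(g)-x(g).
\]
The map $(a,b)\mapsto a-b$ is a local diffeomorphism from $A\times B$ to $X$, and $g\mapsto(a(g),b(g))$ is its inverse. The Jacobian $\Pi:=\nabla a(g)$ is therefore the linear projection onto $U_{a(g)}$ along $W_{b(g)}$. As in \eqref{e:kkt}, $g-v$ is normal to $A$ at $a$ and $v$ is normal to $B$ at $b$. Hence $\Pi^*g=\Pi^*v=v$, and the function $\psi(g):=\scal g{a(g)}$ has gradient $a+v$.

The second pair has the same $x(g)$, so $Q:=a'-a=b'-b=v'-v$. The function $q:=\psi'-\psi$ satisfies $q(g)=\scal g{Q(g)}$ and $\nabla q=2Q$. By Euler's relation, $q$ is homogeneous of degree two, and so $Q$ is homogeneous of degree one. Since $Q$ is differentiable at $0$ and is a gradient, $Q(g)=Hg$ for a symmetric linear map $H$. Consequently
\begin{equation}\label{e:Phi}
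A'\times B'=\Phi(A\times B),\qquad\Phi(a,b):=\big(a+H(a-b),\,b+H(a-b)\big).
\end{equation}
The linear map $\Phi$ is invertible; its inverse is obtained by replacing $H$ with $-H$.

\emph{Step 2: the manifolds split.}
Let $a\in A$ and $b\in B$ range independently over small neighborhoods of $0$. Both $\Pi$ and $\Pi'=\Pi+H$ are idempotent, so
\begin{equation}\label{e:idem}
\Pi H+H\Pi=H-H^2 .
\end{equation}
Multiplying by $H$ on the left and on the right, and subtracting, shows that $\Pi$ commutes with $H^2$. Applying \eqref{e:idem} to vectors in $U_a=\ran\Pi$ and in $W_b=\ker\Pi$ then gives
\begin{equation}\label{e:incl}
(H+H^2)U_a\subseteq W_b\quad\text{and}\quad(H-H^2)W_b\subseteq U_a .
\end{equation}
Put
\[
X_0:=\ker H,\quad E_\pm:=\ker(H\mp\Id),\quad E:=E_+\oplus E_-,\quad X_3:=(X_0\oplus E)^\perp .
\]
Each of $X_0$, $E$, $X_3$ is a sum of eigenspaces of $H^2$, hence invariant under $\Pi$. So $U_a$ and $W_b$ split along $X_0\oplus E\oplus X_3$.

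On $X_3$ the maps $H\pm H^2$ are invertible. By \eqref{e:incl} and a dimension count, $(H+H^2)(U_a\cap X_3)=W_b\cap X_3$. Since $a$ and $b$ are independent, both $U_a\cap X_3$ and $W_b\cap X_3$ are constant.

On $E$ we have $H+H^2=2P_{E_+}$ and $H-H^2=-2P_{E_-}$. Define the subspaces
\begin{align*}
A_1&:=\lspan\bigcup_bP_{E_-}(W_b\cap E),& B_2&:=\lspan\bigcup_aP_{E_+}(U_a\cap E),\\
X_1&:=A_1\oplus(E_+\cap B_2^\perp),& X_2&:=B_2\oplus(E_-\cap A_1^\perp).
\end{align*}
Then $E=X_1\oplus X_2$. By \eqref{e:incl}, $A_1\subseteq U_a\cap E\subseteq B_2\oplus E_-=A_1\oplus X_2$, and similarly for $W_b$. Hence
\[
U_a\cap E=A_1\oplus(U_a\cap X_2)\quad\text{and}\quad W_b\cap E=(W_b\cap X_1)\oplus B_2 .
\]
By Lemma~\ref{l:prod}, $A=\sum_iA_i$ and $B=\sum_iB_i$, where $A_1$ and $B_2$ are the subspaces just defined and $A_3$ and $B_3$ are subspaces as well.

\emph{Step 3: the second pair.}
The map $H$ preserves each $X_i$. It equals $0$ on $X_0$, $-R_{A_1}$ on $X_1$, and $R_{B_2}$ on $X_2$. So $\Phi$ acts componentwise, is the identity on $A_0\times B_0$, and satisfies
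\[
\Phi(a,b)=\begin{cases}
(R_{A_1}b,\ 2P_{A_1}b-a)&\text{on }A_1\times B_1,\\
(2P_{B_2}a-b,\ R_{B_2}a)&\text{on }A_2\times B_2.
\end{cases}
\]
The images are $R_{A_1}(B_1)\times A_1$ and $B_2\times R_{B_2}(A_2)$, while $\Phi(A_3\times B_3)$ is a subspace. Intersecting \eqref{e:Phi} with $X\times\{0\}$ and with $\{0\}\times X$ shows that $A'$ and $B'$ split, that \ref{n0}--\ref{n2} hold, and that $A'_3$ and $B'_3$ are subspaces. The identity in \ref{n3} follows from Lemma~\ref{l:moves}\ref{m:prod}.
\end{proof}

\begin{example}[two plane curves]
Let $A$ and $B$ be $C^2$ curves in $\RR^2$ that cross transversally, neither being straight near the crossing point. The two circles of \cite[Example~4.6]{Phan} are an instance. In Theorem~\ref{t:man}, any decomposition other than $X=X_0$ would make one of the curves straight. So the DR operator on an arbitrarily small neighborhood of the crossing determines both curves near it, and their order. This fails for two lines, which can be turned together about their common point.
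\end{example}

\section{Remarks and examples}\label{s:rem}

We begin with two consequences and then test the hypotheses.

\begin{corollary}[order and symmetry]\label{c:order}
Let $A$ and $B$ be compact and convex with $0\in\ri A\cap\ri B$.
\begin{enumerate}
\item $T_{A,B}=T_{B,A}$ if and only if $A=C_0+C_2$ and $B=C_0+C_1$, where $C_0,C_1,C_2$ are compact convex sets in mutually orthogonal subspaces, $C_1=-C_1$ and $C_2=-C_2$.
\item If $\inte(A\cap B)\ne\varnothing$, then an isometry $S$ of $X$ commutes with $T_{A,B}$ if and only if $S(A)=A$ and $S(B)=B$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), put $(A',B')=(B,A)$ in \eqref{e:list} and compare components. For (ii), apply Theorem~\ref{t:body} to $ST_{A,B}S^{-1}=T_{S(A),S(B)}$.
\end{proof}

\begin{corollary}[stability]
Let $A$ and $B$ be as in Theorem~\ref{t:body}, and let $A_j$ and $B_j$ be nonempty, closed and convex. If $T_{A_j,B_j}\to T_{A,B}$ pointwise, then $A_j\to A$ and $B_j\to B$ in the sense of Painlev\'e--Kuratowski.
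\end{corollary}
\begin{proof}
Write $T_j$ and $T$ for the operators. Let $K$ be a closed ball centered at a point of $\Fix T=A\cap B$, with $\Fix T\subseteq\inte K$. Firm nonexpansiveness gives $T(K)\subseteq\inte K$. The nonexpansive maps $T_j$ converge uniformly on $K$, so $T_j(K)\subseteq\inte K$ for large $j$. The convex set $\Fix T_j$ then meets $K$, by Brouwer's theorem, and misses its boundary. Hence $\varnothing\ne A_j\cap B_j\subseteq\Fix T_j\subseteq K$.

Every subsequence thus has a further subsequence along which $A_j$ and $B_j$ converge to nonempty closed convex sets $A'$ and $B'$, and their projectors converge as well (see \cite[Chapter~4]{RW98}). Then $T_{A',B'}=T$, so $(A',B')=(A,B)$ by Theorem~\ref{t:body}.
\end{proof}

\begin{example}[compactness cannot be dropped]
In $\RR^2$, let $A=\RR\times\RR_-$, let $B$ be the closed unit disc, and let $B'$ be the convex hull of $B$ and $(0,2)$. The range of $R_A$ is $A$, and $P_B=P_{B'}$ on $A$. So $T_{A,B}=T_{A,B'}$, although $\inte(A\cap B)\ne\varnothing$.
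\end{example}

\begin{example}[the operator does not detect convexity]
Let $B$ be the closed unit ball and $S$ the unit sphere. Outside $B$ the two projectors agree. For a unit vector $e$ and $0\le r\le1$, reflection in $S$ sends $re$ to $(2-r)e$, and $R_B$ sends this point back to $re$. Hence $T_{S,B}=T_{B,B}$. So Theorem~\ref{t:body} fails if $A'$ may be nonconvex.
\end{example}

\begin{example}[intersection points that are not isolated]
In $\RR^3$, take two distinct lines through $w=(1,0,0)$ in the plane $x_2=0$, neither of them horizontal or vertical. Revolving them about the $x_3$-axis gives two circular cones, which form a strongly regular system at $w$. Near $w$ both projectors act within the half-planes bounded by the axis. So the DR operator near $w$ does not change if the two lines are turned slightly about $w$ in their plane, through the same angle. Yet a circular cone is locally neither a plane nor a cylinder, so the conclusion of Theorem~\ref{t:man} fails.
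\end{example}

\begin{remark}[the qualification condition]
Theorem~\ref{t:cvx} is proved under \eqref{e:cq}, the condition under which \cite{Phan} obtains global linear convergence. We use it to know $q$ in every direction and, in Lemma~\ref{l:ray}, to have $\sigma_D>0$ on the unit sphere. We do not know whether the operations of Lemma~\ref{l:moves} also account for all coincidences between compact convex pairs that violate \eqref{e:cq}.
\end{remark}

\end{document}
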